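# How Precisely Can We Measure the Optimal Value Added of Mutual Funds?

Claude

*Autonomous unpublished manuscript*

JEL Classification: G11, C13, C14, C23.
Keywords: Mutual fund skill, optimal value added, error-in-variable bias, minimax estimation

## ABSTRACT

A fund with first-dollar alpha $a$ and size coefficient $b$ can create a value of at most $a^2/(4b)$. We determine how well the cross-sectional mean of this quantity can be estimated from $n$ independent funds observed for $T$ months, where $\log n=O(T^{1/3})$. We assume that $a\ge0$ and $b>0$, that the coefficients, regressors, and optimal values are bounded, and that fund size keeps varying. If funds with $b\le y$ contribute $O(y^s)$ to the mean, the minimax error has exact order $n^{-1/2}+(T\log^3n)^{-s/2}$. A simple recursion attains this rate with martingale difference errors of bounded variance and with feedback from returns to size. With a bounded skill density, root-$n$ estimation is possible if and only if $n=O(T^{3/2}\log^{9/2}T)$. If optimal sizes are also bounded, the condition becomes $n=O(T^3\log^9T)$.

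## I Introduction

Since Berk and van Binsbergen (2015), much work has measured the value that mutual funds create. Less is known about how to measure the value they could create. In the model of Berk and Green (2004), a fund of size $q$ earns the gross alpha $a_i-b_iq$, so its value added peaks at $v_i=a_i^2/(4b_i)$. The mean $\mu=E[v_i]$ is the natural benchmark for the industry.

Barras, Gagliardini, and Scaillet (2018; BGS hereafter) estimate the cross-sectional distributions of $a_i$ and $b_i$. For smooth moments, they remove an Error-in-Variable (EIV) bias of order $1/T$ and obtain root-$n$ inference when $n=o(T^3)$. They also ask whether funds reach their optimal value, a question examined empirically in the published version (BGS (2022)). However, $\mu$ is not a smooth moment. It is singular at $b_i=0$, and with Gaussian errors the least squares plug-in $\hat a_i^2/(4\hat b_i)$ does not even have a mean.

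In this paper, we ask how precisely $\mu$ can be estimated by any method. The answer depends on an index $s$ which measures how little of $\mu$ comes from nearly unconstrained funds. Under the sign, boundedness, and size-variation conditions of Section II, and for $\log n=O(T^{1/3})$, the best worst-case error is of order
$$n^{-1/2}+\delta^s,\qquad\text{where}\quad\delta=T^{-1/2}(\log n)^{-3/2}.$$

Our analysis has three parts. First, we construct an estimator with this accuracy. It searches for the optimal size of each fund by gradient steps with momentum, using fresh returns at each step. It needs no reference model and no estimate of the error variances, and it lets size respond to past returns. Second, we show that no estimator improves on this rate, even with known Gaussian errors and nonrandom sizes. Third, when optimal sizes are bounded, we show that averaging uniformly root-$T$ accurate fund estimates leaves a worst-case bias of order at least $T^{-s/2}$. The logarithmic gain therefore requires giving up accuracy at the fund level.

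Existing EIV corrections, including those of Okui and Yanagi (2019) and Jochmans and Weidner (2024), rely on smoothness of the target function or of the underlying distribution. Andrews and Armstrong (2017) estimate a ratio without bias when the sign of its denominator is known. Their estimator requires Gaussian noise of known variance and has infinite variance itself. For a known noise distribution, Polyanskiy and Wu (2019) express minimax rates through a modulus of continuity which remains to be evaluated in each problem. To our knowledge, the rate for $\mu$ was not known even in the Gaussian case.

We borrow several tools. The lower bound uses moment matching, as in Lepski, Nemirovski, and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2019). The factor $(\log n)^{-3/2}$ also arises from a one-sided restriction in Carpentier et al. (2021), who estimate the smallest of many Gaussian means. Our recursion is a noisy version of the iterations of Polyak (1964) and Brakhage (1987). Our treatment of feedback adapts the predictable weights of Deshpande et al. (2018).

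Section II presents the setting and the estimator. Section III states the results, and Section IV concludes. All proofs are in the appendix.

## II Estimating the Optimal Value Added

### A The Setting

#### A.1 Fund Returns

We use the regression of BGS, signed so that capacity constraints correspond to $b_i>0$:
$$r_{i,t}=a_i-b_iq_{i,t-1}+\beta_i'f_t+\varepsilon_{i,t}=x_{i,t}'\gamma_i+\varepsilon_{i,t},\qquad t=1,\dots,T,\tag{1}$$
where $x_{i,t}=(1,-q_{i,t-1},f_t')'$ and $\gamma_i=(a_i,b_i,\beta_i')'$. The optimal size is $q_i^*=a_i/(2b_i)$, and $v_i=a_iq_i^*/2$. The pair $(a_i,b_i)$ is drawn from an unknown distribution $G$ on
$$\Theta=\{(a,b):a\ge0,\ 0<b\le\bar b,\ a^2/(4b)\le\bar v\}.$$
As in the appendix of BGS, the factor returns $f_t$ are treated as constants. Funds are independent and identically distributed.

**Assumption 1.** *Each fund has a filtration $(\mathcal F_t)$ such that $\gamma_i$ is $\mathcal F_0$-measurable and $r_{i,t}$, $q_{i,t}$ are $\mathcal F_t$-measurable. For fixed positive constants $\bar x,\bar\beta,\sigma,\kappa$ and a fixed integer $\ell$:*

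*(i) $|x_{i,t}|\le\bar x$ and $|\beta_i|\le\bar\beta$;*

*(ii) $E[\varepsilon_{i,t}|\mathcal F_{t-1}]=0$ and $E[\varepsilon_{i,t}^2|\mathcal F_{t-1}]\le\sigma^2$;*

*(iii) $E[\sum_{u=t+1}^{t+\ell}x_{i,u}x_{i,u}'|\mathcal F_t]\succeq\kappa I$ for $0\le t\le T-\ell$.*

Both size and the error distribution may depend on skill and on past returns. We thus allow for the feedback that biases least squares (Pastor, Stambaugh, and Taylor (2015)).

Condition (iii) is a conditional form of the usual rank condition (see Guo (1994)). It rules out sizes that settle down, as a regressor chosen by a Bayesian optimizer can do (Kaji, Kandori, and Yamamoto (2026)).

#### A.2 Nearly Unconstrained Funds

**Assumption 2.** *For fixed $A,s>0$ and all $y>0$, $E[v_i\mathbf 1\{b_i\le y\}]\le Ay^s$.*

We denote this class of distributions on $\Theta$ by $\mathcal G(s)$. Three natural restrictions each imply a value of $s$.

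*Case 1 (bounded optimal size).* If $q_i^*\le q_{\max}$, then $v_i=b_iq_i^{*2}\le q_{\max}^2b_i$, so $s=1$.

*Case 2 (bounded density).* Suppose that $G$ has a density bounded by $\bar\phi$. The part of $\Theta$ where $b\le y$ has area $O(y^{3/2})$, so $s=3/2$.

*Case 3 (both restrictions).* The relevant area is now $O(y^2)$, and $v_i=O(y)$ on it, so $s=3$.

In Cases 2 and 3, we take $\bar\phi$ strictly above the uniform density on the admissible set.

### B The Estimator

#### B.1 Block Estimates

We drop the fund index and consider a block of $N$ consecutive months, relabeled $1,\dots,N$. Starting from $S_0=0$ and $R_0=I$, we compute
$$\eta_t=\min\{1,\,4(1+S_{t-1})^2/N\},\qquad S_t=S_{t-1}+\eta_t,$$
$$w_t=\eta_tR_{t-1}x_t/\bar x^2,\qquad R_t=R_{t-1}-w_tx_t',\qquad\tilde\gamma=\sum_{t=1}^Nw_tr_t.\tag{2}$$
Unlike a least squares weight, $w_t$ does not depend on future sizes. The appendix shows that $\tilde\gamma$ has a mean squared error of order $1/N$ and an exponentially small bias.

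#### B.2 The Search for the Optimal Size

We fix $\lambda>2s$ and $\vartheta\in(0,1]$, and set
$$J=\lceil(\vartheta\log n)^{3/4}T^{1/4}\rceil,\qquad N=\lfloor T/(2J)\rfloor,\qquad T_0=\lfloor T/2\rfloor.$$
Applying Equation (2) to the first $J$ blocks of $N$ months gives $(\tilde a_j,\tilde b_j)$, $j=1,\dots,J$. Applying it to months $T_0+1,\dots,T$ gives $(\tilde a_*,\tilde b_*)$.

Starting from $\hat q_{-1}=\hat q_0=0$, we update a trial size as follows:
$$\hat q_{j+1}=(1+\omega_j)\left(\hat q_j+\frac{\tilde a_{j+1}-2\tilde b_{j+1}\hat q_j}{2\bar b}\right)-\omega_j\hat q_{j-1},\qquad\omega_j=\frac j{j+2\lambda}.\tag{3}$$
The numerator estimates the marginal value added at the trial size, and $\omega_j$ supplies momentum. Our estimators are
$$\hat v_i=\frac12\tilde a_{i,*}\,\hat q_{i,J},\qquad\hat\mu=\frac1n\sum_{i=1}^n\hat v_i.\tag{4}$$
The procedure never divides by an estimate and discards no fund.

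The choice of $J$ balances two forces. After $J$ steps, the search has converged on average unless $b_i$ is of order $J^{-2}$ or smaller. For funds with small $b_i$, however, noise can inflate the second moment by a factor $\exp(CJ^{4/3}T^{-1/3})$. Averaging across funds absorbs a small power of $n$, which leads to $J^{-2}\asymp\delta$.

## III Main Results

Throughout, $T$ is sufficiently large, $n\ge3$, and $\log n=O(T^{1/3})$. This range includes every polynomial growth rate of $n$. The positive constants $c$ and $C$ do not depend on $n$, $T$, or the particular population.

### A The Accuracy of the Estimator

Our first proposition compares $\hat\mu$ with the infeasible average of the true values.

**Proposition III.1** *Let Assumptions 1 and 2 hold, let $\lambda>2s$, and set $\nu=\min(s,1)/8$. There is $\vartheta_0>0$, depending only on the fixed constants, such that for each fixed $\vartheta\le\vartheta_0$,*
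$$E\left[\Big(\hat\mu-\frac1n\sum_iv_i\Big)^2\right]\le C\left(\delta^{2s}+\frac{T^{-\nu}}n\right).\tag{5}$$
*In particular, the Root Mean Squared Error (RMSE) of $\hat\mu$ is at most $C(n^{-1/2}+\delta^s)$. If $G$ is fixed and $n,T\to\infty$ with $n\delta^{2s}\to0$, then*
$$\sqrt n(\hat\mu-\mu)\Rightarrow N(0,V[v_i]),$$
*and the sample variance of the $\hat v_i$ is consistent for $V[v_i]$.*

Proof. See the appendix. ■

When $n\delta^{2s}\to0$, we can therefore build confidence intervals for $\mu$ as if the $\hat v_i$ were the true values.

### B The Limits of Any Estimator

We next show that the term $\delta^s$ cannot be removed, even in a favorable environment.

**Proposition III.2** *Let all funds follow a known nonrandom size path with $|x_t|\le\bar x$, let $\beta_i=0$, and let the errors be i.i.d. $N(0,\sigma^2)$ and independent of skill. Let $G$ range over $\mathcal G(s)$, or over the class in Case 1, 2, or 3 with its value of $s$. Then every estimator of $\mu$ has a worst-case RMSE of at least $c(n^{-1/2}+\delta^s)$.*

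Proof. See the appendix. ■

Suppose that the constants in Assumption 1 admit at least one nonrandom size path. The two propositions then show that, in each of the four classes, the minimax RMSE has exact order
$$n^{-1/2}+(T\log^3n)^{-s/2}.\tag{6}$$
It is $O(n^{-1/2})$ if and only if $n/(\log n)^{3s}=O(T^s)$, that is,
$$n=O\big((T\log^3T)^s\big).\tag{7}$$

**Table I. The Precision of the Mean Optimal Value Added**

| Restriction | $s$ | Error beyond $n^{-1/2}$ | Largest order of $n$ with root-$n$ error |
|---|---|---|---|
| Bounded optimal size | $1$ | $T^{-1/2}(\log n)^{-3/2}$ | $T\log^3T$ |
| Bounded density | $3/2$ | $T^{-3/4}(\log n)^{-9/4}$ | $T^{3/2}\log^{9/2}T$ |
| Both | $3$ | $T^{-3/2}(\log n)^{-9/2}$ | $T^3\log^9T$ |

Table I has three implications. First, a bounded density alone does not allow any method to carry the range $n=o(T^3)$ over from smooth moments to $\mu$. Second, adding a bound on optimal sizes restores this range and extends it by exactly a factor $\log^9T$. Third, feedback and unknown error distributions affect only the constants, because the lower bound holds without them.

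### C Extensions

#### C.1 Averaging Accurate Fund Estimates

A natural alternative is to build an accurate estimate for each fund, possibly with trimming and a bias adjustment, and then take the average. This approach cannot deliver the logarithmic gain.

**Proposition III.3** *In the setting of Proposition III.2, consider Case 1 or 3. Let $g_T$ be a function of one fund's data such that $E[(g_T-v_i)^2|a_i,b_i]\le W/T$ for all admissible $(a_i,b_i)$, with $W$ fixed. Then $\sup_G|E[g_T]-\mu|\ge cT^{-s/2}$, where $c$ depends on $W$.*

Proof. See the appendix. ■

In Case 3, such averages are root-$n$ consistent uniformly in $G$ only if $n=O(T^3)$.

#### C.2 The Forgone Value Added

Let $va_i=T_0^{-1}\sum_{t\le T_0}q_{i,t-1}(a_i-b_iq_{i,t-1})$ be the value created in the first half of the sample. We estimate it by inserting $(\tilde a_{i,*},\tilde b_{i,*})$. Because these sizes precede the last block, Lemma A.1 implies that the cross-sectional average estimates $E[va_i]$ with RMSE $O(n^{-1/2})$.

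Subtracting this average from $\hat\mu$ estimates the forgone value $E[v_i-va_i]$ with RMSE $O(n^{-1/2}+\delta^s)$. Conversely, adding it to a root-$n$ estimator of the forgone value gives a root-$n$ estimator of $\mu$. Condition (7) is thus also necessary and sufficient for measuring the industry's shortfall at the parametric rate.

## IV Conclusion

Under our assumptions, the precision of the mean optimal value added is governed by the funds whose size coefficient lies below $T^{-1/2}(\log n)^{-3/2}$. In the worst case their contribution cannot be recovered, and a short recursion matches this limit.

Our results concern rates. We do not calibrate $\vartheta$ or study finite samples, and we do not cover cross-sectional dependence in the errors. We also maintain the signs required by the economic model, whereas BGS estimate that about one fund in eight violates each of them.

## V Appendix

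We use Markov's polynomial inequality twice: a polynomial $p$ of degree $k$ on an interval of length $D$ satisfies $\|p'\|_\infty\le2k^2\|p\|_\infty/D$.

### A.1 The block estimates

**Lemma A.1** *For a block of $N$ months starting after date $t_0$, we have $\tilde\gamma-\gamma=u+e$, where*
$$E[u|\mathcal F_{t_0}]=0,\qquad E[|u|^2|\mathcal F_{t_0}]\le C/N,\qquad E[|e|^2|\mathcal F_{t_0}]\le Ce^{-cN}.$$

*Proof.* We set $t_0=0$ and condition on $\mathcal F_0$. Since $\sum_tw_tx_t'=I-R_N$, the decomposition holds with $u=\sum_tw_t\varepsilon_t$ and $e=-R_N\gamma$. The weights are predictable, so $u$ has mean zero.

Let $y_t'$ be a row of $R_t$, and let $\chi_t=x_t/\bar x$. Then $y_t=y_{t-1}-\eta_t\chi_t(\chi_t'y_{t-1})$. Because $\eta_t\le1$ and $|\chi_t|\le1$, we obtain
$$|y_t|^2\le|y_{t-1}|^2-\eta_t(\chi_t'y_{t-1})^2,\qquad|\chi_k'y_t|\le\sum_{j=t+1}^k|\chi_j'y_{j-1}|\quad(k>t).$$
The sequence $\eta_t$ is nonrandom and nondecreasing. The Cauchy-Schwarz inequality therefore gives
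$$|y_{t+\ell}|^2\le|y_t|^2-\eta_{t+1}\ell^{-2}\sum_{k=t+1}^{t+\ell}(\chi_k'y_t)^2.$$
By Assumption 1(iii), $E|y_{t+\ell}|^2\le(1-c\eta_{t+1})E|y_t|^2$. We iterate over the complete windows of length $\ell$ up to $t$. By monotonicity, their initial step sizes sum to at least $(S_t-2\ell)/\ell$. Hence $E\|R_t\|^2\le Ce^{-cS_t}$.

Since the increments of $S_t$ are at most one,
$$E|u|^2\le C\sum_t\eta_t^2e^{-cS_{t-1}}\le\frac CN\sum_t(S_t-S_{t-1})(1+S_{t-1})^2e^{-cS_{t-1}}\le\frac CN.$$

Finally, whenever $\eta_t<1$,
$$\frac1{1+S_{t-1}}-\frac1{1+S_t}\ge\frac{\eta_t}{2(1+S_{t-1})^2}=\frac2N.$$
This happens at most $N/2$ times, so $S_N\ge N/2$. The bound on $e$ follows because $\gamma$ is bounded. ■

### A.2 The recursion without noise

Let $z=1-b/\bar b\in[0,1)$, and consider
$$y_{j+1}=(1+\omega_j)zy_j-\omega_jy_{j-1}.\tag{8}$$
Let $P_j$ be the solution with $y_{-1}=y_0=1$. Let $K_{j,k}$, $j\ge k$, be the solution with $y_{k-1}=0$ and $y_k=1$.

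**Lemma A.2** *We have*
$$|P_j|\le1,\qquad|1-P_j|\le j^2b/\bar b,\qquad|P_J|\le C(J^2b)^{-\lambda/2},\tag{9}$$
$$K_{j,k}^2\le\min\{(j-k+1)^2,\ \bar b/b\}.\tag{10}$$

*Proof.* Equation (8) reads $(j+2\lambda)y_{j+1}=2(j+\lambda)zy_j-jy_{j-1}$. Thus $P_j$ is the Gegenbauer polynomial of index $\lambda$ evaluated at $z$, normalized to equal one at $z=1$. By Szegő (1975, Theorem 7.33.1 and Equation (7.33.6)), it is bounded by one on $[-1,1]$ and by $C(j\theta)^{-\lambda}$ at $z=\cos\theta$, $0<\theta\le\pi/2$. Since $\theta^2\ge2b/\bar b$, the first and third bounds in (9) follow. The second follows from Markov's inequality.

For (10), define
$$\mathcal E_j=y_j^2+y_{j-1}^2-2zy_jy_{j-1}=(zy_j-y_{j-1})^2+(1-z^2)y_j^2.$$
Because $y_{j+1}-zy_j=\omega_j(zy_j-y_{j-1})$ and $0\le\omega_j\le1$,
$$\mathcal E_{j+1}=(y_{j+1}-zy_j)^2+(1-z^2)y_j^2\le\mathcal E_j\le\mathcal E_k=1.$$
It follows that $|y_{j+1}|\le|y_j|+1$ and $y_j^2\le(1-z^2)^{-1}\le\bar b/b$. ■

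### A.3 Proof of Proposition III.1

Write $L=\log n$, $h=J/N$, and $E_0=E[\,\cdot\,|\mathcal F_0]$. For large $T$, we have $J\le2(\vartheta L)^{3/4}T^{1/4}$ and $N\ge T/(4J)$. Hence
$$N\ge c\sqrt T,\qquad J\le CN,\qquad JN^{-1/3}\le4\vartheta L,\qquad J^2/T\le h\le CL^{3/2}T^{-1/2}\le C,\tag{11}$$
with constants that do not depend on $\vartheta$.

*(i) Decomposition.* Without estimation errors, Equation (3) has the solution $q_j^0=q^*(1-P_j)$. Since $q^{*2}=v/b$, Equation (9) implies
$$H^*:=1+2\max_{j\le J}(q_j^0)^2\le C\min\{1/b,\ J^2\}.\tag{12}$$
By linearity, the difference $\Delta_j=\hat q_j-q_j^0$ equals
$$\Delta_j=\sum_{k=1}^jK_{j,k}(1+\omega_{k-1})\zeta_k,\qquad\zeta_k=\frac{(\tilde a_k-a)-2(\tilde b_k-b)\hat q_{k-1}}{2\bar b}.$$

Let $H_j=1+E_0\hat q_j^2$. The trial size $\hat q_{k-1}$ is known before block $k$. Lemma A.1 therefore splits $\zeta_k$ into a martingale difference with second moment at most $CH_{k-1}/N$ and a remainder with second moment at most $Ce^{-cN}H_{k-1}$. We use orthogonality for the first part and Cauchy-Schwarz for the second. Since $Je^{-cN}\le C/N$, we get
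$$E_0\Delta_j^2\le\frac CN\sum_{k=1}^jK_{j,k}^2H_{k-1},\qquad H_j\le H^*+\frac{C_1}N\sum_{k=1}^jK_{j,k}^2H_{k-1}.\tag{13}$$

*(ii) Growth of the second moment.* For every $g>0$, $\sum_{m\ge1}m^2e^{-gm}\le Cg^{-3}$. We take $g=C_0N^{-1/3}$, with $C_0$ large enough that $(C_1/N)\sum_mm^2e^{-gm}\le1/2$. The constant $C_0$ does not depend on $\vartheta$. The first bound in (10) and induction in (13) give $H_j\le2H^*e^{gj}$. Hence
$$\max_{j\le J}H_j\le2\Omega H^*,\qquad\text{where }\Omega=n^{4C_0\vartheta}.\tag{14}$$
The same cube-root scaling appears at the band edge of the Anderson model (Derrida and Gardner (1984)).

If $b\ge h$, the second bound in (10) and Gronwall's inequality give $H_j\le H^*e^{Ch/b}\le CH^*$. Then (13) yields $E_0\Delta_J^2\le CH^*h/b$. If $b<h$, Equation (14) yields $E_0\Delta_J^2\le2H_J+H^*\le C\Omega H^*$. Since $a^2=4bv$ and $bH^*\le C$, in both cases
$$a^2E_0\Delta_J^2\le C\Omega\,v\min\{1,h/b\}.\tag{15}$$

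*(iii) The error for one fund.* We have
$$\hat v-v=-vP_J+\tfrac12a\Delta_J+\tfrac12(\tilde a_*-a)\hat q_J.$$
Only the remainders in Lemma A.1 contribute to the means of the last two terms. By (10), (12), and (14), these means are at most $CJ^3\Omega e^{-cN}$ in absolute value. Because $N\ge c\sqrt T$ and $\log\Omega=O(T^{1/3})$,
$$|E_0\hat v-v|\le v|P_J|+Ce^{-c\sqrt T}.\tag{16}$$
The last term of the decomposition has second moment at most $CH_J/T\le C\Omega h$. Together with (15), this gives
$$E_0(\hat v-v)^2\le Cv|P_J|+C\Omega\big(v\min\{1,h/b\}+h\big).\tag{17}$$

*(iv) Averaging over skill.* We split the values of $J^2b$ into $(0,1]$ and dyadic intervals. Assumption 2, Equation (9), and $\lambda>2s$ give
$$E[v|P_J|]\le CJ^{-2s}\sum_{m\ge0}2^{m(s-\lambda/2)}\le C\delta^s.$$
Since $\delta\ge c/T$, Equation (16) implies $|E[\hat v-v]|\le C\delta^s$.

Splitting at $b=\sqrt h$ gives $E[v\min\{1,h/b\}]\le Ah^{s/2}+\bar v\sqrt h\le Ch^{4\nu}$. We choose $\vartheta_0\le1$ such that $4C_0\vartheta_0\le\nu/(8s)$. Equations (11) and (17) then yield
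$$E(\hat v-v)^2\le C\delta^s+C\Omega L^{3/4}T^{-2\nu}\le Cn^{\nu/(4s)}T^{-2\nu}.\tag{18}$$

By independence across funds, the left side of (5) is at most $C\delta^{2s}+E(\hat v-v)^2/n$. If $n\le T^{4s}$, the second term is at most $CT^{-\nu}/n$. If $n>T^{4s}$, we use $\nu/(4s)\le1/32$ to bound it by $Cn^{-1/2}\le CT^{-s}n^{-1/4}\le C\delta^{2s}$. This proves (5).

The limit distribution follows from (5) and the central limit theorem for the bounded variables $v_i$. If $n\delta^{2s}\to0$, then eventually $n\le T^{4s}$, so (18) tends to zero. The sample variance is therefore consistent. ■

### A.4 Proof of Proposition III.2

*(i) The term $n^{-1/2}$.* Each class is convex and contains two fixed distributions with different values of $\mu$. Mixing them with weights $1/2\pm c/\sqrt n$ gives two populations whose means differ by order $n^{-1/2}$. For small $c$, the total variation distance between the two samples is at most $1/2$, even if skill is observed. Le Cam's two-point inequality gives the bound.

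*(ii) Moment matching.* Let $U_1,U_2$ be independent and uniform on $[1,2]$, and define
$$\psi(y)=E\left[\frac{U_1^2}{4(y+U_2)}\right]\in(0,1],\qquad c_1=\frac{\psi(0)-\psi(1)}4>0.$$
For an integer $k\ge1$, set
$$M=\frac\sigma{\bar x}\sqrt{\frac k{4eT}},\qquad d=\frac{c_1M}{4k^2}\asymp T^{-1/2}k^{-3/2}.$$

No polynomial $p$ of degree at most $k$ lies within $c_1$ of $\psi$ on $[0,M/d]$. Otherwise, we would have $\|p\|_\infty\le2$ and $p(0)-p(1)\ge2c_1$, whereas Markov's inequality gives $\|p'\|_\infty\le4k^2d/M=c_1$.

By the Hahn-Banach and Riesz theorems, some signed measure of total variation one annihilates these polynomials and integrates $\psi$ to at least $c_1$. We normalize its positive and negative parts and rescale the interval. This gives probability measures $\pi_0,\pi_1$ on $[0,M]$ with the same first $k$ moments and
$$\int\psi(\xi/d)\,(\pi_0-\pi_1)(\mathrm d\xi)\ge2c_1.$$

For $\rho>0$, let $F_j$ be the law of $(a,b)=(\rho U_1,\ \xi+dU_2)$, where $\xi\sim\pi_j$ is independent of $(U_1,U_2)$. Under $F_j$,
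$$d\le b\le M+2d,\qquad v\le\rho^2/d,\qquad q^*\le\rho/d,\tag{19}$$
and the density of $(a,b)$ is at most $1/(\rho d)$. Moreover,
$$E_{F_0}[v]-E_{F_1}[v]\ge2c_1\rho^2/d.\tag{20}$$

*(iii) Closeness of the return distributions.* Revealing $(U_1,U_2)$ can only increase the distance between the two laws of the data. A sufficient statistic for $\xi$ is then $\xi/\tau+Z$, where $Z$ is standard normal with density $\varphi$ and $\tau^{-2}=\sum_tq_{t-1}^2/\sigma^2$. Note that $(M/\tau)^2\le k/(4e)$.

Let $p_0,p_1$ be the two densities of this statistic. Cauchy-Schwarz and the Hermite expansion of $p_j/\varphi$ give
$$\|p_0-p_1\|_1^2\le\int\frac{(p_0-p_1)^2}\varphi=\sum_{m>k}\frac{(E_{\pi_0}\xi^m-E_{\pi_1}\xi^m)^2}{\tau^{2m}\,m!}\le\sum_{m>k}\Big(\frac k{4m}\Big)^m\le4^{-k}.\tag{21}$$

*(iv) The two populations.* Take $k=\lceil3\log n\rceil$, so that $d\asymp\delta$ and $M\to0$. Let $G_j=(1-w)G_*+wF_j$, where $G_*$ is uniform on the admissible set. For a small constant $c$, we choose:

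- in $\mathcal G(s)$ and in Case 1, $\rho^2=cd^{1+s}$ and $w=1$;
- in Case 2, $\rho=c\sqrt d$ and $w=c\rho d$;
- in Case 3, $\rho=cd$ and $w=c\rho d$.

By (19), both populations satisfy the relevant support restrictions. In the first line, $E[v\mathbf 1\{b\le y\}]\le cd^s\mathbf 1\{y\ge d\}\le Ay^s$. In the other two, the density exceeds the uniform one by at most $c$. Both populations thus belong to the class.

In every case $w\rho^2/d\asymp d^s$, so (20) separates the two means by order $\delta^s$. By (21), the $L^1$ distance between the laws of the full samples is at most $n2^{-k}\le1/3$. Le Cam's inequality completes the proof. ■

### A.5 Proof of Proposition III.3

We use the same construction with $k$ fixed. In Cases 1 and 3, $\rho\asymp d$, so $v\le CT^{-1/2}$ under $F_j$. Hence $E_{F_j}[g_T^2]\le C(1+W)/T$, with $C$ independent of $k$. Cauchy-Schwarz and (21) give
$$|E_{F_0}[g_T]-E_{F_1}[g_T]|\le C(1+W)^{1/2}\,T^{-1/2}\,2^{-k/2}.$$

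By (20), the means of $v$ differ by at least $ck^{-3/2}T^{-1/2}$. We fix $k$ large enough that this gap is at least twice the preceding bound. The biases of $g_T$ under $F_0$ and $F_1$ then differ by at least $cT^{-1/2}$. Under $G_0$ and $G_1$, they differ by at least $cwT^{-1/2}$. Since $w=1$ in Case 1 and $w\asymp1/T$ in Case 3, one of the two biases is at least $cT^{-s/2}$ in absolute value. ■
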